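\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tP}{\textup{\texttt{P}}}
\newcommand{\fMDL}{\widehat{f}_{\mathrm{MDL}}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\err}{err}

\title{A Short Proof that Neural Networks\\ Generalize on Low Complexity Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Sudijono proved that when labels are produced by a short program,
every interpolating ReLU network of minimum description length (MDL) is likely to
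have small test error. For a program with $L$ statements and $V$ variables, whose
values are bounded by $B$, their theorem gives error at most $\varepsilon$ with
probability at least $1-\delta$ from $O((L^3V^2\ln B+\ln(1/\delta))/\varepsilon)$
samples. We give a short, self-contained proof. Once the current line number is
treated as one more variable, a step of any program is given by a single ReLU
identity, and the whole program becomes one block of three layers repeated many
times. No induction over nested loops is needed. The same argument improves
$L^3V^2\ln B$ to $(L+V)\ln(BLV)$ and allows \texttt{while} loops.
\end{abstract}

\section{Introduction}

Neural networks can fit arbitrary labels, so a guarantee for an interpolating
network has to use both the structure of the data and the way the network is
chosen. Chatterjee and Sudijono \cite{CS24} proved such a guarantee when the labels
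are computed by a \emph{simple neural program} (SNP) and the network is chosen to
have minimum description length. Nearly all the work in their proof goes into
showing that some network with a short description computes the program. They build
it by following the syntax of the program, with separate layers for each kind of
statement and three inductions on the nesting of loops. In this paper we follow the
execution of the program instead, one step at a time. All statements are then
handled by the same formula, and nesting plays no role.

\subsection{Main Results}

The programs, the networks and the description length are those of \cite{CS24}; we
recall them in Sections \ref{sec:language}--\ref{sec:length}. Throughout, $\tP$ is
an SNP with $L$ statements and $V$ variables. It returns a value $\tP(x)$ for every
$x\in[N]^I$, where $[N]=\{1,\dots,N\}$, and its variables and constants are bounded
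by $B=B(N)\ge2$. All constants implied by $O(\cdot)$ are absolute. The first step is
an encoding with a very plain architecture.

\begin{theorem}[Thm.~\ref{thm:encoding}, simplified]
On $[N]^I$, the program $\tP$ is computed by a ReLU network $F_{\tP}$ made of
$(BL+1)^{V+1}$ copies of one block, followed by an output layer. The block has three
layers and $O(L+V)$ nonzero parameters.
\end{theorem}

A description of this network lists the block once and gives the number of copies in
binary.

\begin{proposition}[Prop.~\ref{prop:length}, simplified]
The description length of $F_{\tP}$ is $O((L+V)\ln(BLV))$.
\end{proposition}

A union bound over short descriptions then gives the main result.

\begin{theorem}[Thm.~\ref{thm:main}, simplified]
Let $\mu$ be any distribution on $[N]^I$. Given
\[
n=\Theta\left(\frac{(L+V)\ln(BLV)+\ln(1/\delta)}{\varepsilon}\right)
\]
independent samples from $\mu$ labeled by $\tP$, with probability at least $1-\delta$
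every MDL interpolating network has error rate at most $\varepsilon$ under $\mu$.
\end{theorem}

Since $(L+V)\ln(BLV)\le 2L^3V^2\ln B$, this contains the main theorem of
\cite[Section 5]{CS24} for all values of the parameters. The improved dependence on
$L$ and $V$ confirms the expectation, stated at the end of \cite[Section 4]{CS24},
that sparsity should give a better bound. Example \ref{ex:table} exhibits programs
for which our bound on the description length is sharp.

\subsection{Related Work}

We know of no proof of the theorem other than the one in \cite{CS24}. We keep its
outline, which is to exhibit one short interpolator and then count. The devices used
to shorten the first half are individually well known, and we credit them here. No
result from these references is assumed in the proofs.

\paragraph{Programs as Iterated Networks}
Reducing a program to a single loop by storing the line number is a folk theorem,
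whose history is told by Harel \cite{Har80}. Recurrent networks were shown to simulate
Turing machines by Siegelmann and Sontag \cite{SS92}, and counter programs by
Hy\"otyniemi \cite{Hyo96}. Looped transformers \cite{GRS23} and looped ReLU networks
\cite{LSS24} have been made to run programs by means of a program counter. Closest to
our Section \ref{sec:encoding} are two recent constructions. Bournez \cite{Bou26}
characterizes the primitive recursive functions by compiling LOOP programs into the
iteration of one ReLU block, through a normal form made of affine maps switched by
thresholds. Tian and Shen \cite[Lemma D.4]{TS26}, in a study of looped estimators,
compile a finite-state program into one residual ReLU block. Our contribution is to
carry out this kind of simulation for SNPs with one sparse formula, and to observe
that it replaces the whole inductive part of \cite{CS24}. Switching a ReLU off by
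subtracting a large constant is a standard trick, which \cite{CS24} uses for
\texttt{if} statements. Bounding the running time by the number of states is the usual
argument for space-bounded computation \cite[Chapter 4]{AB09}.

\paragraph{Short Descriptions and Generalization}
The union bound in Section \ref{sec:generalization} is the Occam's razor argument of
Blumer, Ehrenfeucht, Haussler and Warmuth \cite{BEHW87}; a version over pairs of
networks appears in \cite{CS24}. Describing a sparse network at logarithmic cost per
nonzero weight is also standard. For instance, Mu\c{s}at \cite{Mus26} uses it to
compare the weight norm of looped transformers with Kolmogorov complexity.

\section{The Programming Language}
\label{sec:language}

An SNP has $V$ variables, which hold nonnegative integers; boolean variables hold $0$
or $1$. The first $I$ variables are the inputs, and the others have fixed initial
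values. An \emph{operand} is a variable or an integer constant. With $u,v$ denoting
operands and $w,i,b$ variables, the statements of \cite[Section 2]{CS24} have the
following forms.
\begin{enumerate}
\item \emph{Arithmetic:} $w=y$, where $y$ is $u$, $u+v$, $u-v$, or a constant times $u$.
\item \emph{Comparison:} $w=(u\diamond v)$, where $\diamond$ is one of $=,<,>,\le,\ge$.
\item \emph{If:} $w=u$ \texttt{if} $b$ \texttt{else} $v$, where $b$ is boolean.
\item \emph{Loop:} \texttt{for} $i=u,\dots,v$, followed by a block of statements that
modifies neither $i$ nor $v$. The block may contain other loops.
\item \emph{Return:} \texttt{return} $w$, which closes the program.
\end{enumerate}
The \emph{length} $L$ counts all statements, including those inside loops. As in
\cite{CS24}, calls to other programs are first written out in full. The program is
\emph{$B$-bounded} if its constants, and its variables during the run on any input in
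$[N]^I$, are at most $B$ in absolute value.

\subsection{One step of a program}

Insert a line \texttt{end} after the block of each loop, and number the lines from
$1$. There are at most $2L$ of them. The \emph{state} of the program is the vector
$z=(z_1,\dots,z_{V+1})$ consisting of the $V$ variables and the number $p=z_{V+1}$ of
the line about to be executed. The initial state $z^0(x)$ consists of the input $x$,
the fixed initial values, and $p=1$. A state is \emph{reachable} if it occurs in the
run on some $x\in[N]^I$.

Write $\Phi(z)$ for the state that follows $z$, with $\Phi(z)=z$ on the
\texttt{return} line. The table below spells out $\Phi$ when $p=\ell$. If line $\ell$
is a \texttt{for} or an \texttt{end}, then $\ell'$ is the number of the matching
\texttt{end} or \texttt{for}.
\begin{center}
\begin{tabular}{llll}
\toprule
Line $\ell$ & Condition & \multicolumn{2}{l}{Assignments}\\
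\midrule
$w=y$ & none & $p\gets\ell+1$ & $w\gets y$\\
\midrule
$w=(u\diamond v)$ & $u<v$ & $p\gets\ell+1$ & $w\gets\mathbf 1\{0\diamond1\}$\\
 & $u=v$ & $p\gets\ell+1$ & $w\gets\mathbf 1\{0\diamond0\}$\\
 & $u>v$ & $p\gets\ell+1$ & $w\gets\mathbf 1\{1\diamond0\}$\\
\midrule
$w=u$ \texttt{if} $b$ \texttt{else} $v$ & $b=1$ & $p\gets\ell+1$ & $w\gets u$\\
 & $b=0$ & $p\gets\ell+1$ & $w\gets v$\\
\midrule
\texttt{for} $i=u,\dots,v$ & $u\le v$ & $p\gets\ell+1$ & $i\gets u$\\
 & $u>v$ & $p\gets\ell'+1$ & \\
\midrule
\texttt{end} of that loop & $i<v$ & $p\gets\ell'+1$ & $i\gets i+1$\\
 & $i\ge v$ & $p\gets\ell+1$ & \\
\bottomrule
\end{tabular}
\end{center}
What matters is that every condition and every assignment is affine. Call an
instruction of the form
\[
\text{if } g_1(z),\dots,g_4(z)\le0,\text{ then } z_k\gets a(z)
\]
a \emph{rule} if $g_1,\dots,g_4$ and $a$ are affine functions with integer
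coefficients, each depending on at most two coordinates. We count the constant term
as a coefficient. The rule has \emph{target} $k$, and it \emph{applies} at $z$ if its
four inequalities hold there.

\begin{lemma}
\label{lem:rules}
Let $K=BL$ and $M=2K^2$. Every reachable state lies in $\{0,\dots,K\}^{V+1}$, and there
are $R\le 6L$ rules with the following properties.
\begin{enumerate}
\item[\textup{(a)}] The rules that apply at a reachable state $z$ have distinct
targets, and executing them simultaneously turns $z$ into $\Phi(z)$.
\item[\textup{(b)}] The coefficients of their affine functions, and the values of these
functions at reachable states, are at most $M$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Operands are bounded by $B\le K$ and line numbers by $2L\le K$. For each line $\ell$,
make one rule from each of its assignments in the table, requiring $p=\ell$ together
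with the condition of that row. An equality is two inequalities, $u<v$ means
$u-v+1\le0$, and unused inequalities are taken to be $0\le0$. Each statement, counted
with its \texttt{end} if it has one, gives at most six rules. The conditions for a
line are mutually exclusive, so the rules that apply at $z$ are those of a single
row, or none on the \texttt{return} line. This gives (a). All coefficients and values
are bounded by $\max(2K+1,K^2)\le M$, which gives (b).
\end{proof}

\begin{remark}[Loop conventions]
The value of a counter after its loop is not specified in the definition of SNPs. The
table follows Python, on which the language is modeled. To let the counter step past
the final value instead, add $i\gets u$ and $i\gets i+1$ to the rows $u>v$ and $i\ge v$
of the loop, and replace $B$ by $B+1$. The table also takes $v$ to be different from
$i$; otherwise, first copy $v$ into a new variable. These changes affect only absolute
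constants in the bounds on description length and sample size.
\end{remark}

\section{Encoding SNPs by One Repeated Block}
\label{sec:encoding}

Let $\sigma(t)=\max(t,0)$, applied to vectors coordinatewise. A \emph{network} is a
composition $h_D\circ\sigma\circ h_{D-1}\circ\cdots\circ\sigma\circ h_1$ of affine maps
with integer weights and biases, with a single output. As in \cite{CS24}, its input
vector has $I$ free coordinates and may have further coordinates that are fixed
integers. It thus defines a function on $[N]^I$.

\begin{theorem}
\label{thm:encoding}
Let $T=(K+1)^{V+1}$. There is a block
$G=\sigma\circ h_3\circ\sigma\circ h_2\circ\sigma\circ h_1$ with $O(L+V)$ nodes and
$O(L+V)$ nonzero parameters, all integers of absolute value at most $M$, such that the
following network $F_{\tP}$ agrees with $\tP$ on $[N]^I$: take the input vector
$z^0(x)$, apply $G$ exactly $T$ times, and output the coordinate of the returned
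variable.
\end{theorem}

\begin{proof}
Let rule $r$ of Lemma \ref{lem:rules} have functions $g_{r,1},\dots,g_{r,4},a_r$ and
target $k_r$. At a reachable state $z$, the integer
\[
d_r(z)=\sum_{j=1}^4\sigma\big(g_{r,j}(z)\big)
\]
is $0$ if the rule applies and at least $1$ if it does not. Writing $e_k$ for the $k$th
coordinate vector, we therefore have
\begin{equation}
\label{eq:step}
\Phi(z)=z+\sum_{r=1}^R\Big[\sigma\big(a_r(z)-Md_r(z)\big)-\sigma\big(z_{k_r}-Md_r(z)\big)\Big]e_{k_r}.
\end{equation}
Indeed, if rule $r$ does not apply, both terms in its bracket vanish, because $a_r(z)$
and $z_{k_r}$ are at most $M$. If it applies, then $a_r(z)$ and $z_{k_r}$ are the new and
old values of coordinate $k_r$. They are nonnegative, so the bracket is their
difference. No other rule that applies has this target, and \eqref{eq:step} follows.

The block $G$ evaluates \eqref{eq:step}. Its first layer outputs $z$ and the $4R$ numbers
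$\sigma(g_{r,j}(z))$. Its second layer outputs $z$ and the $2R$ terms in the brackets.
Its third layer forms the sum. Since $z$ and $\Phi(z)$ are nonnegative, they pass
through $\sigma$ unchanged, and so $G=\Phi$ on reachable states. There are $O(L+V)$
nodes. Each node in the first two layers has at most six nonzero incoming weights, and
each node in the second layer has just one nonzero outgoing weight. Hence there are
$O(L+V)$ nonzero parameters, each equal to $\pm1$, $-M$, or a coefficient of a rule.

Finally, the run on $x$ cannot repeat a state before reaching the \texttt{return} line,
since it would then cycle forever. There are at most $T$ reachable states, so it gets
there within $T$ steps, and from then on $\Phi$ leaves the state fixed. Thus $T$
applications of $G$ take $z^0(x)$ to the final state of the run.
\end{proof}

\section{The Description Length of the Encoding}
\label{sec:length}

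The descriptions of \cite[Section 4]{CS24} use ten symbols: the markers
$\mathcal I,\mathcal W,\mathcal B$, the digits $0$ and $1$, the minus sign, the comma,
two parentheses, and $*$. The \emph{full string} of a network first lists its input
vector, with $\mathcal I$ for each free coordinate. Then, layer by layer, it lists
$\mathcal W$, the entries of the weight matrix, $\mathcal B$, and the entries of the bias
vector. Numbers are written in binary, and every item but the first is preceded by a
comma.

A string $S$ repeated $k$ times in a row may be abbreviated to $(S)^{*\bin(k)}$, where
$\bin(k)$ is the binary expansion of $k$, and abbreviations may be nested.\footnote{The
exponent is read as the maximal block of digits after $*$. Giving exponents their own
two digits would only change $11$ to $13$ in Sections \ref{sec:generalization} and
\ref{sec:examples}.} The \emph{description length} of a network is the least length of a
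string that expands to its full string. A string describes at most one network, since
the lengths of the input and bias lists determine the shapes of the matrices.

\begin{proposition}
\label{prop:length}
For an absolute constant $c_0$, the description length of $F_{\tP}$ is at most
$c_0(L+V)\ln(BLV)$.
\end{proposition}

\begin{proof}
Let $m=L+V$. The network is described by
\[
S_{\mathrm{in}}\,(S_G)^{*\bin(T)}\,S_{\mathrm{out}},
\]
where the three pieces list the input vector, the block $G$ and the output layer.
Together they have $O(m^2)$ items, and all but $O(m)$ of these are zeros. The zeros
therefore form $O(m)$ maximal runs. Write a run of $k$ zeros as $({,}0)^{*\bin(k)}$,
which takes $O(\ln m)$ symbols. Each remaining item takes $O(\ln M)=O(\ln K)$ symbols,
and $\bin(T)$ takes $O(V\ln K)$. The total is $O(m\ln(mK))$, and
$mK\le 2LV\cdot BL\le(BLV)^2$.
\end{proof}

\section{Generalization on Data from Short Programs}
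\label{sec:generalization}

For a distribution $\mu$ on $[N]^I$, the error rate of a network $f$ is
$\err(f)=\mu\{x:f(x)\ne\tP(x)\}$.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\tP$ be a
$B$-bounded SNP, $B\ge2$, with length $L$ and $V$ variables, which returns $\tP(x)$ for
each $x\in[N]^I$. Let $X_1,\dots,X_n$ be i.i.d.\ from any distribution $\mu$ on $[N]^I$,
and let $Y_i=\tP(X_i)$. If $\varepsilon>0$, $\delta\in(0,1)$ and
\[
n\ge\frac{c\,(L+V)\ln(BLV)+\ln(1/\delta)}{\varepsilon},
\]
then with probability at least $1-\delta$, every network $\fMDL$ of minimum description
length among those interpolating $(X_i,Y_i)_{i=1}^n$ satisfies
$\err(\fMDL)\le\varepsilon$. In particular, this holds whenever
\[
n\ge\frac{2c\,L^3V^2\ln B+\ln(1/\delta)}{\varepsilon}.
\]
\end{theorem}

The last assertion is the theorem of Chatterjee and Sudijono.

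\begin{proof}
Let $s=c_0(L+V)\ln(BLV)$ and $c=c_0\ln11$. The network $F_{\tP}$ interpolates every
sample. So MDL interpolators exist, and by Proposition \ref{prop:length} they have
description length at most $s$. Padding descriptions with an eleventh, blank symbol
shows that at most $11^s$ networks have description length at most $s$. A fixed network
$f$ with $\err(f)>\varepsilon$ interpolates the sample with probability
$(1-\err(f))^n\le e^{-n\varepsilon}$. Hence
\begin{equation}
\label{eq:tail}
\Prob\big(\text{some MDL interpolator has error rate}>\varepsilon\big)
\le 11^se^{-n\varepsilon},
\end{equation}
which is at most $\delta$ by the choice of $n$. For the last assertion, $L+V\le2LV$ and
$LV\le2^{LV-1}\le B^{LV-1}$, so
\[
(L+V)\ln(BLV)\le2L^2V^2\ln B\le 2L^3V^2\ln B.\qedhere
\]
\end{proof}

As in \cite{CS24}, integrating the tail bound gives an averaged statement.

\begin{corollary}
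\label{cor:average}
In the setting of Theorem \ref{thm:main}, let $n\ge1$ be arbitrary, let $\fMDL$ be any MDL
interpolator chosen from the sample, and let $X\sim\mu$ be an independent test point. Then
\[
\Prob\big(\fMDL(X)\ne\tP(X)\big)\le\frac{c\,(L+V)\ln(BLV)+1}{n}.
\]
\end{corollary}

\begin{proof}
The left side is the expectation of $\err(\fMDL)$. Since \eqref{eq:tail} holds for all
$n$ and $\varepsilon$, this is at most
$\int_0^\infty\min(1,11^se^{-n\varepsilon})\,d\varepsilon=(s\ln11+1)/n$.
\end{proof}

\section{Examples}
\label{sec:examples}

\begin{example}[Prime numbers]
Primality on $[N]$ is decided by a fixed SNP that searches for a factorization, with
$B=N^2$; see \cite[Section 6]{CS24}. Corollary \ref{cor:average} recovers the bound
$O((\ln N)/n)$ on the probability that the MDL interpolator misclassifies a new integer.
\end{example}

\begin{example}[Lookup tables]
\label{ex:table}
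Let $N\le B$ and fix $t_1,\dots,t_N\in[B]$. Take an input $x\in[N]$ and two more variables
$b,w$, initially $0$. For each $j\in[N]$, write down the two statements
\[
b=(x=j),\qquad w=t_j\ \texttt{if}\ b\ \texttt{else}\ w,
\]
and finish with \texttt{return} $w$. This program computes $x\mapsto t_x$, with $L=2N+1$
and $V=3$. Proposition \ref{prop:length} gives description length $O(L\ln B)$, where the
bound of \cite{CS24} is $O(L^3\ln B)$. No encoding can do better for all such programs,
apart from a constant factor. They compute $B^N$ different functions, so for one of them
every network computing it has description length at least $N\ln B/\ln11$. A similar
count is made in \cite[Section 4]{CS24} for the particular encoding used there.
\end{example}

\section{Discussion}

The encoding in \cite{CS24} surrounds the block of each loop with eight extra layers,
which save the variables and restore them after surplus passes. The width then grows
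with the nesting of loops, and correctness, width and compressibility each require an
induction. In the proof above a loop is just two more lines of the program. Correctness
comes from \eqref{eq:step} and the pigeonhole principle, the size of the block is read
off from \eqref{eq:step}, and compressibility is immediate because only one block is
ever repeated.

The proof uses nothing about the language beyond Lemma \ref{lem:rules} and the fact that
the program returns. It therefore also covers \texttt{while} loops, whose absence is
listed as a limitation in \cite{CS24}. A line \texttt{while} $b$ contributes the rules
$p\gets\ell+1$ if $b=1$ and $p\gets\ell'+1$ if $b=0$, and its \texttt{end} contributes
$p\gets\ell'$. Theorem \ref{thm:main} holds unchanged for $B$-bounded programs with such
loops, provided they halt on all of $[N]^I$.

\paragraph{Limitations}
Our network has depth $3T+1$, which can be much larger than the depth of the network in
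\cite{CS24}. This is harmless for the theorem, where $F_{\tP}$ serves only to bound the
description length of $\fMDL$, but it would matter for a complexity measure that charged
for every layer. Like the original, the proof gives no efficient way to find $\fMDL$ and
says nothing about training by gradient descent. We have not revisited the separate
result of \cite{CS24} on corrupted labels.

\end{document}
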